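\documentclass[runningheads]{llncs}
\usepackage{amsmath,amssymb,enumerate}
\usepackage[parfill]{parskip}
\newtheorem{observation}{Observation}
\newcommand{\Oh}{\mathcal{O}}
\newcommand{\Fold}{\textsc{Fold}}
\newcommand{\ON}{\mathit{ON}}
\newcommand{\Cost}{\mathrm{cost}}
\newcommand{\ZZ}{\mathbb{Z}}

\begin{document}
\title{Self-Adjusting Linear Networks\\ for Every Demand of Bounded Bandwidth}
\author{Claude}
\date{Autonomous unpublished manuscript}
\institute{}
\maketitle

\begin{abstract}
A self-adjusting linear network keeps $n$ nodes on a line. It pays the distance
between the endpoints of each request, and one unit for each swap of neighbors.
Avin, van Duijn and Schmid proposed to study request graphs of constant
bandwidth, and proved an $\Omega(\log n)$ lower bound on the deterministic
competitive ratio. Matching upper bounds were known for paths, cycles and ladders.

We match the lower bound for all graphs of constant bandwidth. If the request
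graph has bandwidth $k\ge2$, our deterministic polynomial-time algorithm serves
every request at cost $k^{\Oh(k)}$ and makes at most
$\frac12n^2\log_2n+k^{\Oh(k)}n^2$ swaps. For constant $k$ and sequences of at
least $n^2$ requests, the optimal deterministic ratio is therefore
$\Theta(\log n)$. The exponential dependence on $k$ is necessary: a
deterministic algorithm that makes $n^{2+o(1)}$ swaps for every fixed $k$ can be
forced to pay $2^{\Omega(k)}$ per request, even on forests. Randomization
removes this loss. Against an oblivious adversary, and with unrestricted
computation, a layout of exactly minimum bandwidth can be maintained with
$\Oh(k^2n^2\log^2n)$ expected swaps.
\end{abstract}

\section{Introduction}

A network that can migrate its communication endpoints can shorten the routes of
the pairs that actually communicate. Migrations are costly, however, and the
traffic is not known in advance. Suppose that the traffic has a good layout. How
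much movement does it take to find one, when the traffic is discovered one pair
at a time?

Avin, van Duijn and Schmid~\cite{ADS} raised this question for the line, as a
pairwise version of the list update problem~\cite{ST}. They singled out
\emph{linear demand}: request graphs of constant bandwidth, that is, those that
some fixed layout serves at constant cost per request. They showed that a
deterministic algorithm can be forced to pay $\Omega(n^2\log n)$ on
$\Theta(n^2)$ requests, and gave a matching algorithm when the request graph is
a path. Aksenov et al.~\cite{APSS} extended the upper bound to cycles and to
subgraphs of the $2\times n$ ladder. For a general graph of bandwidth $k$, their
algorithm recomputes the layout after each new edge, and its bound is
$\Oh(kn^3)$ migrations.

This paper solves the problem for all linear demands. It also shows that the
price of learning a demand depends sharply on whether the algorithm may use
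randomness.

\subsection{Formal Model}

We use the \textsc{Distributed List Update} model of~\cite{ADS}.
\begin{itemize}
\item A \emph{configuration} of a set $V$ of $n$ nodes is a bijection
$h:V\to\{1,\dots,n\}$. The initial configuration is arbitrary.
\item A \emph{migration} swaps two nodes in adjacent positions and costs $1$.
The number of migrations needed between two configurations is the number of
pairs that they order differently.
\item A \emph{request} is a pair $uv$ of distinct nodes. On seeing it, the
algorithm may migrate nodes, and then pays $|h(u)-h(v)|$.
\item The \emph{request graph} of a sequence $\sigma$ has node set $V$ and the
requested pairs as its edges.
\end{itemize}

\begin{definition}
The \emph{stretch} of a configuration $h$ on a graph is the maximum of
$|h(u)-h(v)|$ over its edges $uv$. The \emph{bandwidth} of the graph is the
minimum stretch of any configuration.
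\end{definition}

A graph of bandwidth $k$ has at most $kn$ edges. Requiring the algorithm to
serve a request before it migrates would thus add at most $kn^2$ to our upper
bounds. As in~\cite{ADS}, the \emph{competitive ratio} is the largest ratio of
online cost to optimal offline cost, with no additive term. The offline
algorithm may also migrate. A subscript, as in $\Omega_k$, means that the hidden
constant depends on $k$.

\subsection{Contributions}

Let the request graph have bandwidth at most $k$, where $k\ge2$.

Our main algorithm is deterministic, runs in polynomial time, and is not told
$k$. It maintains stretch $k^{\Oh(k)}$ with at most
$\frac12n^2\log_2n+k^{\Oh(k)}n^2$ migrations (Theorem~\ref{thm:upper}). On
sequences of at least $n^2$ requests it is
$(\frac12\log_2n+k^{\Oh(k)})$-competitive. For every constant $k$ this matches
the lower bound of~\cite{ADS}, and the coefficient of $\log n$ does not depend
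on $k$.

Exponential stretch is unavoidable. For every $k\ge72$ there is an
$\varepsilon>0$ such that, for large $n$, no deterministic algorithm guarantees
cost $2^{k/36-2}|\sigma|+n^{2+\varepsilon}$ (Theorem~\ref{thm:lower}). This
holds on forests, and regardless of running time. The best deterministic cost
per request that is compatible with $n^{2+o(1)}$ migrations thus lies between
$2^{\Omega(k)}$ and $2^{\Oh(k\log k)}$.

Randomization brings this cost down to $k$. Against an oblivious adversary, an
algorithm with unrestricted computation can keep a minimum-stretch configuration
at all times, using $\Oh(k^2n^2\log^2n)$ expected migrations
(Theorem~\ref{thm:random}).

\subsection{Organization}

Section~\ref{sec:paths} explains what carries over from paths and what does not.
Section~\ref{sec:lower} proves the lower bound. Sections~\ref{sec:upper}
and~\ref{sec:random} give the deterministic and the randomized algorithm. These
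three sections can be read independently. Related work and open problems are in
Sections~\ref{sec:related} and~\ref{sec:conclusion}.

\section{From Paths to Bounded Bandwidth}\label{sec:paths}

\subsection{Three Observations}

It is convenient to let several nodes share a position. A \emph{level map} of a
graph is an integer function $x$ on its nodes with $|x(u)-x(v)|\le1$ on every
edge. The sets $x^{-1}(p)$ are its \emph{levels}, and its \emph{width} is the
size of its largest level. The width of a graph is the least width of a level
map. It does not increase when we pass to a subgraph.

\begin{observation}\label{obs:width}
A graph of bandwidth at most $k$ has width at most $k$. A graph of width $w$ has
bandwidth at most $2w-1$, and its balls of radius $r$ have at most $w(2r+1)$
nodes.
\end{observation}

For the first claim, cut a configuration into blocks of $k$ positions. For the
second, list the levels in order. A ball of radius $r$ meets at most $2r+1$
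levels.

Both of our algorithms keep each connected component of the current request
graph on consecutive positions. When a request joins two components, the smaller
one moves to the larger. This is the argument that~\cite{ADS} uses for paths.

\begin{observation}\label{obs:merge}
Summed over all joins, at most $\frac12n^2\log_2n$ reordered pairs involve a
node of the smaller component.
\end{observation}

Indeed, a join reorders at most $n$ pairs for each node of the smaller
component, and the sizes of the smaller components sum to at most
$\frac n2\log_2n$.

Inside a component, we sort the nodes by an integer coordinate and break ties by
a fixed order on $V$.

\begin{observation}\label{obs:sort}
If $f$ takes each value at most $w$ times, then the orders given by $f$ and $f'$
disagree on at most $5w\sum_v|f(v)-f'(v)|$ pairs.
\end{observation}

To see this, charge a reordered pair to the node whose coordinate changes more,
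say by $\Delta\ge1$. The old coordinates of the pair differ by at most
$2\Delta$, so this node is charged at most $(4\Delta+1)w$ times.

\subsection{The Challenge of Bounded Bandwidth}

The remaining task is to maintain a good coordinate on one growing component.
Distance from a root is a tempting choice. It only decreases, so each node
changes its coordinate by at most $n$ in total.

Its stretch is not bounded, however. Take a path with $2^{L+1}$ edges, rooted at
its left end. For $j=1,\dots,L$, attach a pendant path with $2^j$ edges at
distance $2^j$ from the right end. All the tips have the same distance from the
root, so sorting by distance gives stretch at least $L$. Yet the graph has
width~$2$, since the pendant paths can be turned toward the root.

Thus the right direction for a long path may be dictated by much smaller
structures, which may be revealed much later. Turning a path around costs the
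square of its length. The upper bound organizes such decisions so that they can
be revised cheaply. The lower bound shows that a deterministic algorithm cannot
afford to get all of them right.

\section{A Lower Bound}\label{sec:lower}

\begin{theorem}\label{thm:lower}
For every $k\ge72$ there is an $\varepsilon>0$ such that the following holds for
all sufficiently large $n$. For every deterministic online algorithm $\ON$ there
is a sequence $\sigma$, whose request graph is a forest of bandwidth at most
$k$, with
\[\Cost(\ON(\sigma))>2^{k/36-2}\,|\sigma|+n^{2+\varepsilon}.\]
\end{theorem}

The adversary uses a gadget with three long paths, which can be shifted against
one another. There are $N^3$ good alignments, and the adversary can destroy them
one at a time. Changing the alignment costs, on average, about a $1/N^2$
fraction of a complete rebuild of the gadget. An algorithm that follows the
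surviving alignments therefore pays for about $N$ rebuilds. An algorithm that
does not follow them makes two parts of the gadget overlap. These parts are
again gadgets, so the overlap doubles at each step of a recursion.

Put $\alpha=2^{k/36-2}$, $S=2\alpha$ and $d^*=\lfloor(k-1)/18\rfloor$. Then
$S^2<2^{d^*}$. Fix a power of two $T\ge32S$, and let $\bar n$ be the largest
power of two that is at most $n$.

\subsection{The Construction}

For a depth $d\ge0$ and a power of two $\lambda\le\bar n/2$, we define a rooted
tree $X(d,\lambda)$ and a length $\ell(X(d,\lambda))\le\lambda/4$. All nodes of
the tree are fewer than $\lambda/2$ hops from its root. The tree $X(0,\lambda)$
is a path with $\lambda/4$ edges, rooted at one end, and its length $\ell$ is
$\lambda/4$.

\paragraph{Parameters.} For $d\ge1$ let
\begin{gather*}
q=\bar n/\lambda,\qquad N=q^3,\qquad M=N^3,\qquad b=\log_2M,\\
Z=\frac\lambda8,\qquad \Lambda=\frac ZT,\qquad r=\frac\Lambda N,\qquad
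U=\frac r{8M^3},\qquad u=\frac U{T^b}.
\end{gather*}
We use four trees of depth $d-1$, each far smaller than the length $\ell$ of the
one before. The first is the \emph{key} $K=X(d-1,u)$. With $P=\ell(K)/T$, the
others are $X_\tau=X(d-1,\lambda_\tau)$ for $\tau=0,1,2$, where
\[\lambda_0=P/T,\qquad \lambda_1=\ell(X_0)/T,\qquad \lambda_2=\ell(X_1)/T.\]
We set $\ell(X(d,\lambda))=\ell(X_2)$.

All these numbers are powers of two. Since $q\ge2$ and $T^b=M^{\log_2T}$,
induction gives constants $c_d$, depending only on $d$ and $k$, such that
$\bar n/\ell(X(d,\lambda))\le q^{c_d}$. Let $q_0$ be the largest power of two
with $q_0^{c_{d^*}}\le\bar n$. The adversary uses the tree
\[X^*=X(d^*,\bar n/q_0),\qquad\text{where } q_0=\Omega(n^{1/c_{d^*}}).\]
By the choice of $q_0$, all lengths in its construction are positive integers.

\paragraph{Strands and cells.} The tree $X(d,\lambda)$ has three \emph{strands},
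numbered $i=0,1,2$. Each is a path with nodes $-Z,\dots,Z-1$. Its node $0$ is
joined to the root by a \emph{tether}, a path with $\Lambda$ edges. A copy of
the key is attached at the root. To attach a copy at a node means to identify
the root of the copy with that node.

Each strand is cut into \emph{cells} of $P$ nodes. A cell on strand $i$ is of
one of three kinds.
\begin{itemize}
\item A \emph{blank} cell has nothing attached.
\item A cell of \emph{color} $\tau\in\{0,1,2\}$ is cut into slots of
$\lambda_\tau$ nodes, numbered from $0$. A copy of $X_\tau$ is attached at
offset $\lambda_\tau/2$ in every slot whose number is at least $3$ and congruent
to $i$ modulo $3$.
\item A \emph{fence} cell is cut into slots of $\lambda_2$ nodes. One copy of
$X_2$ is attached, at offset $\lambda_2/2$ in slot $i$.
\end{itemize}

\paragraph{Labels.} A \emph{label} is a number $\mu\in\{0,\dots,M-1\}$. Write
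$\mu_0,\mu_1,\mu_2$ for its digits in base $N$. Its \emph{center} on strand $i$
is the node
\[z_i(\mu)=\mu_i\,r+2U\mu M^i.\]
The second term is less than $r/4$. The centers on one strand are distinct
multiples of $2U$, so the \emph{zones} $z_i(\mu)+[-U,U)$ on that strand are
disjoint. A zone with center $z$ consists of the following parts.
\begin{itemize}
\item The \emph{hole} $z+[-u,u)$ is blank.
\item For $j=1,\dots,b$, the $j$th \emph{left arm} $z+[-uT^j,-uT^{j-1})$ has
color $2$.
\item For $j=1,\dots,b$, the $j$th \emph{right arm} $z+[uT^{j-1},uT^j)$ has as
its color the $j$th bit of $\mu$.
\end{itemize}
On each strand, the left \emph{tail} $[-Z,-2\Lambda)$ has color $2$ and the
right tail $[2\Lambda,Z)$ has color $0$. All other cells are fence cells. Every
node is at most $\Lambda+Z+u<\lambda/2$ hops from the root, as required.

A \emph{gadget} is a copy of a tree of positive depth, at any stage of the
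recursion. Each gadget has its own labels, all initially \emph{alive}. To
\emph{kill} a label, the adversary turns its three holes into fence cells, by
attaching new copies of $X_2$. This only adds nodes and edges.

\subsection{The Analysis}

\begin{lemma}\label{lem:narrow}
If every gadget in a copy of $X(d,\lambda)$ has a live label, then the copy has
width at most $9d+1$.
\end{lemma}

\begin{proof}
The case $d=0$ is clear. Otherwise let $\mu$ be a live label. Put the root on
level $0$, and node $z$ of strand $i$ on level $z-z_i(\mu)$. A tether must lead
from level $0$ to a level in $(-\Lambda,0]$. Let it go down and then up, pausing
once at the bottom if parity requires it. Strands and tethers then have at most
$9$ nodes on each level.

Suppose that the zone of $\mu'$ on strand $i$ shares a level with the zone of
$\mu''$ on strand $i'>i$. Their centers are then on the same level. Comparing
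these levels modulo $r$ gives $\mu'-\mu=(\mu''-\mu)M^{i'-i}$, and hence
$\mu'=\mu''=\mu$. Moreover, all zones lie between levels $-\Lambda$ and
$\Lambda$, the left tails lie below $-\Lambda$, and the right tails lie above
$\Lambda$.

Thus cells are aligned, and colored cells that share a level have the same
color. By the choice of slots, all occupied slots use disjoint sets of levels.
Lay out each attached copy by induction. Its radius keeps it within the levels
of its slot, and the key stays within the three aligned holes of $\mu$. So each
level meets at most one attached copy. \qed
\end{proof}

Fix a configuration $h$. The \emph{span} of a connected subgraph is the smallest
real interval that contains its positions. A \emph{heavy interval} of a copy $X$
of depth $d$ is an interval of length $\ell(X)$, each point of which lies in the
spans of at least $2^d$ edges of $X$. A gadget \emph{selects} a label if all
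three centers of the label are at distance at most $3Su$ from the gadget's root
in $h$.

\begin{lemma}\label{lem:heavy}
Suppose that $h$ has stretch at most $S$ on a copy $X$ of $X(d,\lambda)$, and
that no gadget in $X$ selects a live label. Then $X$ has a heavy interval.
\end{lemma}

\begin{proof}
For $d=0$, the span of the path has length at least $\lambda/4$. For $d\ge1$,
fix by induction a heavy interval for each attached copy. Attached copies are
edge-disjoint. So if one of these intervals contains another, we are done.
Assume that this never happens. We show that $X$ selects a live label.

\emph{Different colors cannot overlap.} A \emph{run} is a sequence of
consecutive cells of one color. In a run of color $\tau$, every node is within
$6\lambda_\tau$ hops of the root of a copy of $X_\tau$. So for each point in the
span of the run, some such copy lies entirely within distance $8S\lambda_\tau$
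of that point.

Suppose that runs of colors $\tau<\tau'$ both span an interval of length $u$. As
$8S\lambda_\tau\le u/2$, this interval contains the heavy interval of a copy of
$X_\tau$. As $8S\lambda_{\tau'}\le\ell(X_\tau)/2$, that heavy interval contains
the heavy interval of a copy of $X_{\tau'}$. This is excluded.

Let $y$ be the position of the root. For $w\ge u$, call $[y-2w,y-w]$ and
$[y+w,y+2w]$ the two \emph{$w$-windows}. If a run has more than $4w+1$ nodes,
one of them within distance $w$ of $y$, then it spans a $w$-window. We have just
seen that runs of different colors cannot span the same window.

\emph{Each strand has a hole near the root.} Take $w=4S\Lambda$. Each tail has
$(T-2)\Lambda>4w+1$ nodes, and its inner end is within distance $w$ of $y$. The
two tails of a strand therefore span different windows, and the strand spans
$[y-w,y+w]$.

The heavy interval $J$ of the key lies within distance $Su/2$ of $y$. So each
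strand has a node within distance $S$ of the midpoint of $J$. If the cell of
this node were not blank, a copy attached in it would lie within distance
$3SP\le\ell(K)/2$ of the midpoint, and hence inside $J$. This is excluded. So
the node is in the hole of a live label, whose center on this strand is within
distance $3Su$ of $y$.

\emph{The three labels agree.} Suppose that two of them differ in bit $j$.
Consider their $j$th right arms, and the $j$th left arm of one of them. These
three runs have three different colors. Take $w=5SuT^{j-1}$. Each run has
$(T-1)uT^{j-1}>4w+1$ nodes and an end within distance $w$ of $y$. Two of them
must span the same window, a contradiction. \qed
\end{proof}

\begin{lemma}\label{lem:costly}
Suppose that a gadget with parameter $\lambda$ selects each of its $M$ labels at
some time, always in a configuration of stretch at most $S$. For large $n$, the
algorithm makes $\Omega_k(N\lambda^2)$ migrations.
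\end{lemma}

\begin{proof}
Call a digit $j$ \emph{near} on a strand if node $jr$ of the strand is within
distance $6Sr$ of the root. The nodes $jr,\dots,jr+r-1$ are then within distance
$7Sr$. So a configuration has at most $15S$ near digits on each strand.

Order the labels by time of selection, and cut this list into groups of
$\lfloor(15S)^3\rfloor+1$. Let $h$ be the first configuration of a group. Some
label $\mu$ of the group has a digit $j=\mu_i$ that is not near on strand $i$ in
$h$. In the configuration $h'$ that selects $\mu$, node $jr$ is within distance
$3Su+Sr/4\le Sr$ of the root.

For $0\le a<r$, pair node $jr+a$ with the node $a$ hops from the root on a fixed
tether. These $r$ pairs are disjoint. Each is more than $4Sr$ apart in $h$, and
at most $3Sr$ apart in $h'$. One migration changes the sum of their distances by
at most $2$. So each group costs at least $r^2/2$ migrations, and the total is
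$\Omega_k(Mr^2)=\Omega_k(N\lambda^2)$. \qed
\end{proof}

\begin{proof}[of Theorem~\ref{thm:lower}]
Let $\varepsilon=1/(2c_{d^*})$. The adversary requests each edge of $X^*$ once,
and then repeats the following step. If some edge is longer than $S$ in the
current configuration, it requests that edge. Otherwise, at most $S^2<2^{d^*}$
edges span any non-integer point, so by Lemma~\ref{lem:heavy} some gadget
selects a live label. If this is the last live label of the gadget, the
adversary stops. If not, it kills the label and requests each new edge once.

By Lemma~\ref{lem:narrow}, the tree always has bandwidth at most
$18d^*+1\le k$. It also has at most $(9d^*+1)\bar n/q_0\le n$ nodes, so there
are enough nodes and fewer than $n$ first-time requests.

Suppose that every prefix $\sigma$ has cost
$C\le\alpha|\sigma|+n^{2+\varepsilon}$. A repeated request costs more than
$2\alpha$, counting the migrations made before it is served. Hence
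$\alpha|\sigma|\le\alpha n+C/2$, and so $C\le2\alpha n+2n^{2+\varepsilon}$. In
particular, the adversary eventually stops. At that point some gadget has
selected all its labels. Its parameters satisfy
$N\lambda^2=q\bar n^2\ge q_0\bar n^2$. Lemma~\ref{lem:costly} gives
$C=\Omega_k(n^{2+2\varepsilon})$, a contradiction for large $n$. \qed
\end{proof}

\section{An Upper Bound}\label{sec:upper}

The deterministic algorithm uses induction on the width. It covers the graph by
balls and hands each ball to a procedure for smaller width. When that procedure
fails, we learn something: the ball contains a complete level of every level map
of the larger width. Such balls are separators, and they determine a coarse
coordinate that can be maintained by monotone updates. The coordinates of the
other balls are then folded to small amplitude and added to it.

\subsection{The Induction Hypothesis}

Fix $k\ge1$ and put $A=2k$. A graph is \emph{$k$-thin} if each ball $B(v,r)$ has
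at most $k(2r+1)$ nodes. Subgraphs inherit this property. A \emph{growing graph}
is a sequence $H_1\subseteq H_2\subseteq\cdots$ of connected graphs on at most
$n$ nodes, with a common root $o$. We write $d$ for the current hop distance,
$D(v)=d(o,v)$, and $D_0(v)$ for the value of $D(v)$ when $v$ first appears. The
\emph{variation} of a quantity is the sum of its absolute changes over time.

A set $Y$ of nodes is \emph{flat} for a function $f$ if
$|f(u)-f(v)|\le d(u,v)$ for all $u,v\in Y$. We bound the size of all flat sets,
and not just of the sets on which $f$ is constant. This stronger property is
what allows us to add coordinates together.

\begin{lemma}\label{lem:fold}
There is a number $Q=\Oh(k^{14})$ with the following property. For
$0\le i\le k$ there is a deterministic procedure $\Fold_i$ that takes a growing
$k$-thin graph. It aborts only if the current graph has width greater than $i$.
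Until it aborts, it maintains an integer function $f$ on the nodes such that:
\begin{enumerate}[(F1)]
\item $|f(u)-f(v)|\le Q^i$ for every edge $uv$;
\item $|f(v)|\le33A^3D(v)$ for every node $v$;
\item every flat set has at most $Q^i$ nodes;
\item the variation of $f(v)$ is at most $Q^iD_0(v)$.
\end{enumerate}
\end{lemma}

The procedure $\Fold_0$ aborts at once. To define $\Fold_i$ we need nets. For an
integer $s\ge1$, the \emph{$s$-net} initially contains the root. After each
update, as long as some node has distance greater than $s$ from the net, we add
such a node. Nodes are never removed from the net.

\begin{lemma}\label{lem:net}
In a growing $k$-thin graph, a ball of radius $R\ge s$ always contains at most
$9kR/s$ nodes of the $s$-net.
\end{lemma}

\begin{proof}
For each net node other than the root, take its ball of radius
$\lfloor s/2\rfloor$ at the time of its insertion. These sets are disjoint, and
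each has more than $s/2$ nodes. Distances only decrease, so the relevant sets
lie in a current ball of radius $R+s/2$. This ball has at most $4kR$ nodes. The
count is therefore at most $1+8kR/s$. \qed
\end{proof}

\subsection{The Procedure}

After each update of its graph, $\Fold_i$ takes four steps.

\paragraph{Step 1: pieces and barriers.} Update the $s$-net for each power of
two $s\le n$. Each node $c$ of the $s$-net defines a \emph{piece} $(c,s)$. The
subgraph induced by $B(c,3s)$, rooted at $c$, is a growing graph. Pass it to the
piece's own copy of $\Fold_{i-1}$, and call the output $g_{c,s}$. If this copy
aborts, declare $\kappa=(c,r)$ with $r=3s$ to be a \emph{barrier} from now on.
For a barrier $\kappa=(c,r)$ define
\begin{align*}
e_\kappa(v)&=d(v,c)+r,\\
a_\kappa(v)&=D(c)+d(v,c)/A-3Ar,\\
b_\kappa(v)&=\max\{e_\kappa(o),\,Ae_\kappa(v)\}.
\end{align*}
The \emph{local scale} at $v$ is $\rho(v)=\min\{D(v),\min_\kappa e_\kappa(v)\}$.
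It is $1$-Lipschitz and never increases.

\paragraph{Step 2: the coarse coordinate.} Maintain an integer $\Phi(v)$,
initialized to $D(v)$ when $v$ appears. As long as one of the following holds
for some node $v$, decrease $\Phi(v)$ by one:
\begin{enumerate}[(R1)]
\item $\Phi(v)>D(v)$;
\item $\Phi(v)>\Phi(u)+A$ for a neighbor $u$;
\item $b_\kappa(v)<\Phi(v)<a_\kappa(v)$ for a barrier $\kappa$.
\end{enumerate}
No rule applies when $\Phi(v)=0$, so this terminates. Put
\[\psi=2A\Phi-\rho,\qquad\varphi=16A^2\psi.\]
Since $\Phi$ is $A$-Lipschitz and $A\ge2$, the function $\varphi$ is
$36A^4$-Lipschitz.

Rule (R3) decides the direction of a pendant path. A node must either advance
well past the barrier or stay behind it. In the second case the term $-\rho$
turns the path back toward the root.

\paragraph{Step 3: the test.} Call a pair $u,v$ \emph{local} if
$d(u,v)\le\min\{D(u),D(v)\}/(6A)$. Abort unless both of the following hold:
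\begin{align}
\Phi(v)&\ge D(v)/2&&\text{for all }v,\label{eq:t1}\\
|\varphi(u)-\varphi(v)|&\ge4d(u,v)-200A^4\min\{\rho(u),\rho(v)\}
&&\text{for all local }u,v.\label{eq:t2}
\end{align}

\paragraph{Step 4: folding.} A piece $(c,s)$ is \emph{active} if
$\rho(c)\ge6s$. A piece whose copy has aborted has $\rho(c)\le3s$, so it is not
active. Let $\Gamma=40A^4$. For an active piece and $v\in B(c,3s)$, put
\begin{equation}\label{eq:eta}
\eta_{c,s}(v)=\max\bigl\{0,\;2s-d(v,c)+
\operatorname{dist}(\Gamma g_{c,s}(v),\,2s\ZZ)\bigr\}.
\end{equation}
In all other cases put $\eta_{c,s}(v)=0$. The output is $f=\varphi+\eta$, where
$\eta=\max_{c,s}\eta_{c,s}$.

\subsection{The Analysis}

In the next two lemmas we assume Lemma~\ref{lem:fold} for $i-1$.

\begin{lemma}\label{lem:test}
If the current graph has width at most $i$, then it passes the test.
\end{lemma}

\begin{proof}
Fix a level map $x$ of the current graph, of width at most $i$ and with
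$x(o)=0$. We use this one map to analyze all times up to the present.

\emph{Barriers separate.} When $\kappa=(c,r)$ is declared, its ball has width at
least $i$. The ball therefore contains $i$ nodes of one level of $x$, which is
that whole level. Call its index $p_\kappa$. The level stays inside $B(c,r)$ at
all later times.

Below, ``between'' includes equality. If $p_\kappa$ is between $x(y)$ and
$x(z)$, then every path from $y$ to $z$ meets $B(c,r)$. Hence
\begin{equation}\label{eq:sep}
d(y,z)\ge d(y,c)+d(c,z)-2r.
\end{equation}
Next, let $\kappa'$ be a second barrier, and let $L=r+\max d(c,z)$, where $z$
ranges over level $p_{\kappa'}$. Then
\begin{equation}\label{eq:between}
d(v,c)\le AL\qquad\text{if $x(v)$ is between $p_\kappa$ and $p_{\kappa'}$.}
\end{equation}
Indeed, $|p_\kappa-p_{\kappa'}|\le L$. A shortest path from $v$ to the union of
the two levels stays strictly between them until its last node. It thus has at
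most $kL$ edges, and its last node is within $L$ hops of $c$.

\emph{A comparison function.} Say that $v$ is \emph{beyond} $\kappa$ if
$p_\kappa$ is between $0$ and $x(v)$. Define the integer
\[\Psi(v)=\min\bigl(\{D(v)\}\cup
\{b_\kappa(v):v\text{ is not beyond }\kappa\}\bigr).\]
It never increases over time. Also $\Psi(v)\ge D(v)/2$, because
$e_\kappa(o)+e_\kappa(v)\ge D(v)$.

The function $\Psi$ is $A$-Lipschitz. Since $D$ and all the $b_\kappa$ are, we
need only consider an edge $uv$ where $u$ is beyond $\kappa$ and $v$ is not.
Then $x(u)=p_\kappa$, so $\Psi(u)\le D(u)\le e_\kappa(o)\le b_\kappa(v)$.

We claim that
\begin{equation}\label{eq:beyond}
\Psi(v)\ge a_\kappa(v)\qquad\text{if $v$ is beyond $\kappa=(c,r)$.}
\end{equation}
By symmetry assume $0\le p_\kappa\le x(v)$. Inequality~\eqref{eq:sep} gives
$D(v)\ge a_\kappa(v)$. Now let $v$ not be beyond $\kappa'$. Let $z$ be a node of
level $p_{\kappa'}$ farthest from $c$, so that $L=r+d(c,z)$. There are two
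cases, and in each we use \eqref{eq:sep} and then \eqref{eq:between}. If
$p_{\kappa'}>x(v)$, then
\[e_{\kappa'}(o)\ge D(z)\ge D(c)+L-3r\ge D(c)+d(v,c)/A-3r.\]
If $p_{\kappa'}<0$, we apply \eqref{eq:between} to the root, and get
\[Ae_{\kappa'}(v)\ge Ad(v,z)\ge A(d(v,c)+L-3r)\ge Ad(v,c)+D(c)-3Ar.\]
In both cases $b_{\kappa'}(v)\ge a_\kappa(v)$, which proves the claim.

It follows that $\Phi\ge\Psi$ at all times. This holds for new nodes, and an
update can only lower $\Psi$. If $\Phi\ge\Psi$ and $\Phi(v)=\Psi(v)$, then none
of (R1)--(R3) applies to $v$. This proves~\eqref{eq:t1}. We also obtain
\begin{equation}\label{eq:close}
D(v)-5A\rho(v)\le\Phi(v)\le D(v).
\end{equation}
The lower bound is trivial if $\rho(v)=D(v)$. If $\rho(v)=e_\kappa(v)$, take $z$
in level $p_\kappa$. Then $d(v,z)\le\rho(v)$, and by~\eqref{eq:beyond},
$\Phi(v)\ge\Phi(z)-A\rho(v)\ge D(c)-3Ar-A\rho(v)\ge D(v)-5A\rho(v)$.

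\emph{Local pairs.} Let $u,v$ be local, with $\rho(v)\le\rho(u)$, and put
$\delta=d(u,v)$. If $\delta\le\rho(v)$, then \eqref{eq:t2} is trivial. Otherwise
$\rho(u)<2\delta$, while $D(u),D(v)\ge6A\delta$. So $\rho(v)=e_\kappa(v)$ and
$\rho(u)=e_{\kappa'}(u)$ for some barriers $\kappa=(c,r)$ and $\kappa'$.

We have $Ae_\kappa(u)\le2A\delta\le D(c)$ and $d(u,c)\ge\rho(u)-r$. Together
with~\eqref{eq:close}, these give
\[b_\kappa(u)=D(c)+r\le\Phi(v)+6A\rho(v),\qquad
a_\kappa(u)\ge\Phi(v)+\rho(u)/A-6A\rho(v).\]
Since (R3) does not apply, $\Phi(u)\le b_\kappa(u)$ or $\Phi(u)\ge a_\kappa(u)$.
In either case,
\begin{equation}\label{eq:one}
|\psi(u)-\psi(v)|\ge\rho(u)-13A^2\rho(v).
\end{equation}

The indices $p_\kappa$ and $p_{\kappa'}$ cannot have opposite signs. If they
did, \eqref{eq:between} would give
$D(c)\le A(\rho(v)+\delta+\rho(u))\le4A\delta$, and hence $D(v)<6A\delta$. So
the level of one barrier is beyond the other barrier. Suppose that a node $z$ of
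level $p_{\kappa'}$ is beyond $\kappa$. By~\eqref{eq:sep},
\[D(u)\ge D(z)-\rho(u)\ge D(c)+d(c,z)-2r-\rho(u)
\ge D(v)+\delta-2\rho(v)-2\rho(u).\]
In the other case the same holds with $u$ and $v$ exchanged. Thus
$|D(u)-D(v)|\ge\delta-4\rho(u)$. By~\eqref{eq:close},
$|\Phi(u)-\Phi(v)|\ge\delta-7A\rho(u)$, and so
\begin{equation}\label{eq:two}
|\psi(u)-\psi(v)|\ge2A\delta-15A^2\rho(u).
\end{equation}
Adding $15A^2$ times \eqref{eq:one} to \eqref{eq:two} gives \eqref{eq:t2}. \qed
\end{proof}

\begin{lemma}\label{lem:output}
As long as $\Fold_i$ has not aborted, its output satisfies (F1)--(F4).
\end{lemma}

\begin{proof}
If $v$ is in the ball of an active piece $(c,s)$, then $\rho(v)\ge3s$ and
$\eta_{c,s}(v)\le3s-d(v,c)$. So $0\le\eta\le\rho\le D$. Also
$|\varphi|\le32A^3D$, which gives (F2).

The function $\eta_{c,s}$ vanishes at distance $3s$ from $c$. It therefore
changes by at most $1+\Gamma Q^{i-1}$ along any edge, and so does $\eta$. With
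the Lipschitz bound on $\varphi$, this gives (F1).

For (F4), both $\Phi(v)$ and $\rho(v)$ are nonincreasing and lie in
$[0,D_0(v)]$. So $\varphi(v)$ has variation $\Oh(k^3D_0(v))$. The times at which
a given piece is active and contains $v$ form an interval. The start and the end
of this interval each change $\eta_{c,s}(v)$ by at most $3s$. During it,
$d(v,c)$ varies by at most $3s$, and $g_{c,s}(v)$ by at most $3sQ^{i-1}$. Only
pieces with $s\le D_0(v)/3$ contribute, and by Lemma~\ref{lem:net} at most $27k$
of them have the same $s$. Summing over $s$, the variation of $f(v)$ is
$\Oh(k^5Q^{i-1}D_0(v))$.

It remains to prove (F3). Let $Y$ be flat. Since $0\le\eta\le\rho$, all
$u,v\in Y$ satisfy
\begin{equation}\label{eq:flat}
|\varphi(u)-\varphi(v)|\le2d(u,v)+\min\{\rho(u),\rho(v)\}.
\end{equation}
We split $Y$ in three stages, until each class is flat inside a single piece.

\emph{Making all pairs local.} Let $v$ minimize $D$ on $Y$. For $u\in Y$, the
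right side of~\eqref{eq:flat} is at most $5D(u)$. By~\eqref{eq:t1}, the left
side is at least $8A^3D(u)-32A^3D(v)$. Hence $D(u)\le5D(v)$. If $D(v)<12A$, then
$Y$ has $\Oh(k^2)$ nodes and we are done. Otherwise, group the nodes of $Y$ by a
nearest node of an $s$-net with $s=\lfloor D(v)/(12A)\rfloor$. By
Lemma~\ref{lem:net} there are $\Oh(k^2)$ groups. All pairs in a group are local.

\emph{Fixing a piece.} Let $Y'$ be a group. Let $v_0$ minimize $\rho$ on $Y'$,
and put $\rho_0=\rho(v_0)$. By \eqref{eq:t2} and \eqref{eq:flat}, we have
$Y'\subseteq B(v_0,101A^4\rho_0)$, and so $\rho\le102A^4\rho_0$ on $Y'$. If
$\rho_0<7$, then $|Y'|=\Oh(k^5)$. So assume $\rho_0\ge7$.

For $v\in Y'$, let $s$ be the largest power of two that is at most $\rho(v)/7$.
Some node $c$ of the $s$-net is within $s$ hops of $v$. The piece $(c,s)$ is
active, so $\eta(v)\ge s>\rho(v)/14$. Assign $v$ to a piece that attains the
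maximum $\eta(v)$. The scale of this piece lies between $\rho_0/42$ and
$34A^4\rho_0$, and its center is within $203A^4\rho_0$ hops of $v_0$. Summing
Lemma~\ref{lem:net} over the scales shows that there are $\Oh(k^5)$ such pieces.

\emph{Fixing a fold.} Consider the nodes assigned to one piece $(c,s)$, and
write $g=g_{c,s}$. By (F2) for $\Fold_{i-1}$, we have $|g|\le99A^3s$. So the
values of $\Gamma g$ fall into $\Oh(k^7)$ intervals $[js,(j+1)s]$. Split the
nodes accordingly. On each such interval, the distance to $2s\ZZ$ is affine with
slope $\pm1$. The maximum in~\eqref{eq:eta} is attained by its second term,
since $\eta>0$ on $Y'$. Thus, for $u,v$ in one class,
\[\Gamma|g(u)-g(v)|\le|f(u)-f(v)|+|\varphi(u)-\varphi(v)|+d(u,v)
\le\Gamma d(u,v).\]
Distances inside the piece are at least $d$, so the class is flat for $g$. It
has at most $Q^{i-1}$ nodes.

Altogether $|Y|=\Oh(k^{14}Q^{i-1})$. All hidden constants are absolute, so we
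can take $Q$ to be a large enough multiple of $k^{14}$. \qed
\end{proof}

Lemmas~\ref{lem:test} and~\ref{lem:output} complete the induction and prove
Lemma~\ref{lem:fold}.

\begin{theorem}\label{thm:upper}
There is a deterministic online algorithm, running in time polynomial in $n$ per
request, with the following guarantee for all $k\ge2$. If the request graph has
bandwidth at most $k$, it serves every request at cost $k^{\Oh(k)}$ and makes at
most $\frac12n^2\log_2n+k^{\Oh(k)}n^2$ migrations.
\end{theorem}

\begin{proof}
The algorithm keeps a guess $j$, initially $1$. For each component it runs
$\Fold_j$, with parameter $j$ in place of $k$, and sorts the component by the
output $f$. When two components join, it discards the procedure of the smaller
one, whose nodes appear as new nodes in the procedure of the larger one. If the
request graph is not $j$-thin, or if one of these procedures aborts, it
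increases $j$ and restarts all of them. Either event shows that the width
exceeds $j$. So $j\le k$ by Observation~\ref{obs:width}.

A set on which $f$ is constant is flat. By (F1) and (F3), the stretch is
therefore at most $Q^j(Q^j+1)=k^{\Oh(k)}$.

Each of the fewer than $k$ restarts costs at most $n^2$ migrations. Between
restarts, consider the successive procedures that a node $v$ enters. In the
first, $D_0(v)\le n$. In each later one, $D_0(v)$ is at most the size of the
joined component, and these sizes at least double. So the values $D_0(v)$ sum to
at most $3n$. By (F3), (F4) and Observation~\ref{obs:sort}, the changes of $f$
cost at most $15Q^{2j}n^2$ migrations for each guess. All other reordered pairs
are counted by Observation~\ref{obs:merge}.

For the running time, Lemma~\ref{lem:net} shows that a node lies in
$\Oh(j\log n)$ pieces of each procedure. It thus lies in $(\Oh(j\log n))^j$
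procedures of the whole recursion. Apart from its recursive calls, each takes
polynomial time per update. Since $(\ln n)^j\le j!\,n$, an update takes time
$j^{\Oh(j)}n^{\Oh(1)}$. This is polynomial in $n$ while $j^j<n$. Once
$j^j\ge n$, the algorithm stops migrating for good, because every configuration
then has stretch less than $k^k$. \qed
\end{proof}

\begin{corollary}
On sequences of at least $n^2$ requests whose request graph has bandwidth at
most $k$, where $k\ge2$, the algorithm is
$(\frac12\log_2n+k^{\Oh(k)})$-competitive. For every constant $k$, the optimal
deterministic ratio on these sequences is $\Theta(\log n)$.
\end{corollary}

\begin{proof}
The offline algorithm pays at least $1$ per request, which gives the upper
bound. By~\cite{ADS}, every deterministic algorithm pays $\Omega(n^2\log n)$ on
some sequence of $\Oh(n^2)$ requests along the edges of a path. Pad this
sequence to length $n^2$ if necessary. Its offline cost is $\Oh(n^2)$. \qed
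\end{proof}

\noindent\textbf{Remark.} The logarithm comes only from joining components. If
consecutive requests always share a node, then every join adds a single node,
and $k^{\Oh(k)}n^2$ migrations suffice.

\section{A Randomized Upper Bound}\label{sec:random}

The adversary of Section~\ref{sec:lower} destroys the alignment that the
algorithm is currently using. An oblivious adversary, which fixes the sequence
in advance, cannot do this if the alignment is random. We now make such a random
choice among all optimal layouts, at all scales at once.

\begin{theorem}\label{thm:random}
There is a randomized online algorithm, with unrestricted running time, whose
configuration always has minimum stretch on the graph requested so far. On every
fixed sequence whose request graph has bandwidth at most $k$, it makes
$\Oh(k^2n^2\log^2n)$ migrations in expectation.
\end{theorem}

We use the following property of exponential perturbations. It is proved in
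Appendix~\ref{app:leader}.

\begin{lemma}\label{lem:leader}
Let $(W_s)$ be finite sets, indexed by finitely many positive numbers $s$. Give
each tuple $w\in\prod_sW_s$ the score $\sum_ssE_{s,w_s}$, where the variables
$E_{s,\omega}$ are independent exponentials of mean $1$. Fix nonempty sets of
tuples $\mathcal C_1\supseteq\mathcal C_2\supseteq\cdots$, and follow the tuple
of highest score in $\mathcal C_t$. The expected number of changes of its entry
$w_s$ is at most $\frac1s\sum_{s'}s'(1+\ln|W_{s'}|)$.
\end{lemma}

\begin{proof}[of Theorem~\ref{thm:random}]
An \emph{epoch} is a maximal period in which the bandwidth of the current
request graph has a fixed value $j\ge1$. There are at most $k$ epochs. By
Observation~\ref{obs:merge}, it suffices to bound the remaining migrations of
one epoch by $\Oh(jn^2\log^2n)$.

\emph{Instances.} The \emph{capacity} of a component is its size rounded up to a
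power of two. At the start of the epoch we create an \emph{instance} for each
component. When two components join, the instance of the larger one continues if
its capacity is unchanged. Otherwise a new instance replaces both. A node
belongs to at most one instance of each capacity $R$, so there are at most
$2n/R$ such instances. Creating one costs at most $R^2$ migrations inside its
component.

\emph{Codes.} Fix an instance of capacity $R$. It keeps a rooted spanning tree,
which grows by one leaf at a time. For $s=1,2,4,\dots,R$, mark the root at scale
$s$. Also mark each new leaf whose tree distance from all nodes marked at scale
$s$ is at least $s$. Such a leaf is at distance exactly $s$ from an earlier
marked node; choose one as its \emph{predecessor}. At scale $1$ all nodes are
marked. For $s\ge2$, the tree balls of radius $s/2-1$ around marked nodes are
disjoint. Hence at most $2R/s$ nodes are marked at scale $s$.

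A \emph{placement} is an injective integer function $x$ on the component, equal
to $0$ at the root, with $|x(u)-x(v)|\le j$ on all edges. Put $x_1=x$, and
$x_s=\lfloor x/(js)\rfloor$ for $s\ge2$. Let $W_s$ be the set of strings of
length $2R/s$, over the alphabet $\{-j,\dots,j\}$ if $s=1$ and over $\{-1,0,1\}$
otherwise. A tuple $(w_s)$ \emph{encodes} $x$ if the following holds for all $s$
and $a$. Whenever $v$ is the $a$th non-root node marked at scale $s$, with
predecessor $v'$, the $a$th symbol of $w_s$ is $x_s(v)-x_s(v')$. Unused symbols
are arbitrary.

Every placement has a code, and $w_1$ determines the placement. Let
$\mathcal C_t$ be the set of codes of placements at time $t$. These sets are
nonempty. They shrink, because a placement restricts to a placement of the
earlier component. They do not depend on the random choices. The algorithm
follows the code of highest score, as in Lemma~\ref{lem:leader}, and sorts the
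component by its placement. This gives stretch at most $j$.

\emph{Cost.} If two consecutive codes share $w_s$, their placements differ by
less than $js$ on the old marked nodes of scale $s$. They thus differ by at most
$3js$ on all old nodes. In any case they differ by at most $2jR$. Considering
the largest scale at which the code changes, we see that each old node moves by
at most $\sum_s6js\cdot\mathbf 1[w_s\text{ changes}]$.

We have $\sum_ss(1+\ln|W_s|)=\Oh(R\log n)$, and there are $\Oh(\log n)$ scales.
By Lemma~\ref{lem:leader}, the expected variation of each node is
$\Oh(jR\log^2n)$. By Observation~\ref{obs:sort}, the instance makes
$\Oh(jR^2\log^2n)$ expected migrations. Multiplying by $2n/R$ and summing over
the capacities $R<2n$ gives $\Oh(jn^2\log^2n)$. \qed
\end{proof}

\section{Related Work}\label{sec:related}

List update goes back to Sleator and Tarjan~\cite{ST}. Olver et
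al.~\cite{OPSSS} introduced its itinerant variant. They proved a randomized
lower bound of $\Omega(\log n)$ and gave an offline approximation algorithm,
which Bienkowski and Even~\cite{BE} improved. Dallot et al.~\cite{DPBMS} studied
a learning version, in which both the online and the offline algorithm must keep
a minimum linear arrangement of the revealed graph. They obtained a tight
randomized ratio of $\Theta(\log n)$ for collections of paths and of cliques.
Their ratio has no restriction on the length of the input, whereas ours, like
that of~\cite{ADS}, concerns long sequences.

For static bandwidth, Chung and Seymour~\cite{CS} showed that bounded local
density and pathwidth do not suffice to bound it. Eppstein, Goodrich and
Liu~\cite{EGL} studied the loss of breadth-first orders, of which
Section~\ref{sec:paths} gives a simple example. Feige~\cite{Fe} gave a
polylogarithmic approximation. Dregi and Lokshtanov~\cite{DL} compute layouts of
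bandwidth $k^{\Oh(k)}$ for trees of bandwidth $k$. Chudnovsky, Lokshtanov and
Nevo~\cite{CLN} treat general graphs, with a doubly exponential bound. These
algorithms receive the whole graph at once and do not bound the movement between
successive layouts.

Several of our ingredients have earlier sources. Choosing directions for pendant
paths is central to the caterpillar algorithm of~\cite{DL}. Encoding choices by
paths that slide against a pattern of holes appears in the hardness proof of the
same paper. Recursive amplification of a bandwidth gap is used by Dubey, Feige
and Unger~\cite{DFU}. Gluing local functions along nets, with radii proportional
to the distance from an exceptional set, is the classical Whitney technique.
Lemma~\ref{lem:leader} is a multi-scale form of the perturbed-leader argument of
Kalai and Vempala~\cite{KV}.

The closest works are~\cite{ADS} and~\cite{APSS}. From the first we take the
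model, the rule for joining components, and the $\Omega(\log n)$ lower bound.
The second obtains $\Oh(n^2\log n)$ migrations with constant stretch for cycles
and ladders, using their particular structure. Theorem~\ref{thm:upper} gives
this bound for every constant bandwidth. For general bandwidth $k$,
Theorem~\ref{thm:random} keeps the optimal stretch of their $\Oh(kn^3)$
algorithm, and uses randomization to save a factor of $n/(k\log^2n)$ in the
bound on migrations.

\section{Conclusion}\label{sec:conclusion}

Every demand of constant bandwidth can be learned with asymptotically as few
migrations as a path. With nearly quadratic movement, deterministic algorithms
need stretch exponential in the bandwidth, while randomized algorithms can keep
the optimal stretch. We leave open the gap between $2^{\Omega(k)}$ and
$2^{\Oh(k\log k)}$, and whether the randomized bound can be improved to
$\Oh_k(n^2\log n)$. Our competitive ratio also does not cover sequences much
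shorter than $n^2$.

\appendix

\section{Probabilistic Proof}\label{app:leader}

\begin{proof}[of Lemma~\ref{lem:leader}]
Ties have probability zero. Let $m_t$ be the highest score in $\mathcal C_t$.
The maximum of $N$ independent exponentials of mean $1$ has expectation at most
$1+\ln N$. So $\mathbf E[m_1]\le\sum_{s'}s'(1+\ln|W_{s'}|)$. Scores are
nonnegative, so by telescoping it suffices to show that
\begin{equation}\label{eq:drop}
\Pr[w_s\text{ changes from time $t$ to time }t+1]
\le\mathbf E[m_t-m_{t+1}]/s.
\end{equation}

Fix $\omega\in W_s$, put $X=sE_{s,\omega}$, and condition on all other
variables. Among the tuples with $w_s=\omega$, let $a+X$ and $a'+X$ be the best
scores in $\mathcal C_t$ and $\mathcal C_{t+1}$. Among the other tuples, let $b$
and $b'$ be the best scores. An empty maximum is $-\infty$. Let $F$ be the event
that the leader at time $t$ has $w_s=\omega$. If $a$ or $b$ is $-\infty$, the
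entry cannot change from $\omega$, so assume that both are finite.

Put $Y=a+X-b$ and $\delta=a-a'\in[0,\infty]$. Then $F=\{Y>0\}$. Since $b'\le b$,
on $F$ we have $m_t-m_{t+1}\ge\min\{\delta,Y\}$, and the entry can change only
if $Y<\delta$. Given $F$, the variable $Y$ is a nonnegative constant plus an
exponential of mean $s$. Therefore
\[\Pr[\text{change}\mid F]\le1-e^{-\delta/s}
\le\mathbf E[\min\{\delta,Y\}\mid F]/s\le\mathbf E[m_t-m_{t+1}\mid F]/s.\]
Multiply by $\Pr[F]$, average over the other variables, and sum over $\omega$.
This gives~\eqref{eq:drop}. \qed
\end{proof}

\section{Distributed Implementation}

The algorithm of Theorem~\ref{thm:upper} acts only when a new edge appears. If
requests are processed one at a time and nodes have polynomial memory, it
therefore needs no coordinator. Assume that all nodes know the initial
configuration. The source of a new edge broadcasts it along the line, using
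$\Oh(n)$ messages of $\Oh(\log n)$ bits. Each node simulates the algorithm. It
thereby knows the target configuration and its own partners in a fixed sequence
of swaps, and it swaps with each of them in turn. There are at most $kn$ new
edges, so the broadcasts add $\Oh(kn^2)$ to the total cost.

\end{document}
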